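\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bbm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ran}{\mathrm{ran}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[On the Krylov intersection criterion]
{On the Krylov intersection criterion for inverse linear problems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Caruso, Michelangeli, and Novati proved that, for a bounded injective operator $A$ on Hilbert space, the solution to $Af=g$ lies in the closed Krylov subspace whenever the Krylov intersection is trivial, and that the converse holds if $A$ is boundedly invertible. We give a proof of a few lines, with no density lemma and no approximating sequences. It also shows that, if $A$ has a bounded left inverse, the Krylov intersection is spanned by one explicit vector.
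\end{abstract}


\keywords{inverse linear problems, Krylov subspaces, Krylov solvability, Krylov intersection, cyclic subspaces}

\maketitle

\section{Introduction and outlook}\label{sec:intro}

A Krylov subspace method attempts to solve the linear equation
\begin{equation}\label{eq:problem}
 Af\;=\;g
\end{equation}
using only linear combinations of $g,Ag,A^2g,\dots$ (see, e.g., \cite{Saad}). For an invertible matrix these combinations always include the solution. For a bounded operator $A$ on an infinite-dimensional Hilbert space $\cH$, even a unitary one, the solution may lie at a positive distance from all of them.

Let $K$ be the closed span of $g,Ag,A^2g,\dots$. A solution to \eqref{eq:problem} that belongs to $K$ is called a `\emph{Krylov solution}', and if there is one the problem is called `\emph{Krylov-solvable}'. Caruso, Michelangeli, and Novati \cite{CMN} related this property to the `\emph{Krylov intersection}' $K\cap AK^\perp$. Their main result \cite[Prop.~3.4]{CMN} concerns bounded injective $A$ and $g\in\ran A$. It states that triviality of the intersection is sufficient for Krylov solvability, and that it is also necessary if $A$ has an everywhere defined bounded inverse.

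The criterion is presented again in the monograph \cite{CM-book}. Versions for unbounded operators on Hilbert space were given in \cite{CM-unbdd} and \cite[Theorem 2.6]{C24}, and a version on Banach space in \cite[Theorem 2.6]{C26}. The proofs of necessity in \cite{CMN,C24,C26} share one scheme. A separate proposition shows that Krylov solvability makes $AK$ dense in $K$. A vector of the intersection is then approximated by a sequence in $AK$, the sequence is pulled back by $A^{-1}$, and its limit is shown to vanish. The proofs in \cite{C24,C26} are the shortest that we know of.

In this note we replace that scheme by one observation. If $Q$ is the orthogonal projection onto $K^\perp$, then $AQA^{-1}$ fixes the Krylov intersection pointwise and annihilates all the vectors $g,Ag,A^2g,\dots$ except possibly the first. Hence the intersection is spanned by the single vector $AQf$, which is zero exactly when $f\in K$. A bounded left inverse can be used in place of $A^{-1}$.

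The sufficiency half of our proof is the argument of \cite{CMN}; the simplification concerns the converse. Two classical facts are close to it. The first is that a cyclic invariant subspace $K$ of an operator bounded below satisfies $\dim(K/AK)\leqslant 1$ (see \cite{Richter} for the codimension-one property in spaces of analytic functions). The second is that an injective operator mapping an invariant subspace onto itself induces an injective operator on the quotient \cite{Harte}. Neither is invoked below. We have not found the resulting formula for the Krylov intersection in the literature.

Section \ref{sec:Krylov} contains the definitions. In Section \ref{sec:bounded}, after two examples, we prove the criterion (Proposition \ref{prop:main}) and recover the other necessary and sufficient condition of \cite{CMN}. In Section \ref{sec:closed} we show that the same idea gives the versions of \cite{C24,C26} for closed operators.

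\bigskip

\textbf{General notation.} All spaces are complex, and $\cH$ is a Hilbert space, not necessarily separable. We write $\mathcal{B}(\cH)$ for the bounded, everywhere defined linear operators on $\cH$, $\mathbbm{1}$ for the identity, and $\mathbb{C}v$ for the span of a vector $v$, which may be zero.

\section{Krylov subspace and Krylov intersection}\label{sec:Krylov}

For $A\in\mathcal{B}(\cH)$ and $g\in\cH$, the closed Krylov subspace and the Krylov intersection are
\begin{equation}
 K\;:=\;\overline{\mathrm{span}\{A^kg\,|\,k\geqslant 0\}}\,,\qquad \cI\;:=\;K\cap AK^\perp\,.
\end{equation}
Let $P$ be the orthogonal projection onto $K$, and let $Q:=\mathbbm{1}-P$.

If $T$ is a bounded operator and $M$ is a closed subspace, then
\begin{equation}\label{eq:generators}
 TA^kg\in M\ \textrm{ for all }k\geqslant 0\qquad\Longrightarrow\qquad TK\subset M\,,
\end{equation}
because the preimage of $M$ under $T$ is a closed subspace containing every $A^kg$. Taking $T=A$ and $M=K$ gives $AK\subset K$.

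\section{Krylov solvability for bounded operators}\label{sec:bounded}

\subsection{Examples}~

The first example below shows the situation that the criterion detects. The second shows that injectivity alone does not make triviality of $\cI$ necessary, and does not bound the dimension of $\cI$.

\begin{example}\label{ex:two}~
\begin{itemize}
 \item[(i)] Let $A$ be the unitary shift $e_n\mapsto e_{n+1}$ on $\ell^2(\mathbb{Z})$ and let $g=e_1$, so that $f=e_0$. Then $K$ is the closed span of the $e_n$ with $n\geqslant 1$, and $AK^\perp$ is that of the $e_n$ with $n\leqslant 1$. Thus $f\notin K$ and $\cI=\mathbb{C}e_1$.

 \item[(ii)] Fix $n\geqslant 1$ and let $\chi_j$ be the characteristic function of $[0,\frac{j}{n+1}]$, $j=1,\dots,n$. On $\cH=L^2[0,1]\oplus\mathbb{C}^n$ consider the compact operator
 \[
  A(u\oplus c)\;:=\;\Big(Vu+\sum_{j=1}^n c_j\chi_j\Big)\oplus 0\,,\qquad (Vu)(x):=\int_0^x u(y)\,\ud y\,.
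 \]
 It is injective: if $A(u\oplus c)=0$, then the continuity of $Vu$ forces each jump $c_j$ to vanish, and $Vu=0$ gives $u=0$. Take $f=1\oplus 0$ and $g=x\oplus 0$, so that $A^kg=\frac{x^{k+1}}{(k+1)!}\oplus 0$. If $h\in L^2[0,1]$ is orthogonal to $x,x^2,\dots$, then $xh$ is orthogonal to all polynomials, whence $h=0$. Therefore $K=L^2[0,1]\oplus\{0\}$ and $f\in K$. Yet $\cI=\mathrm{span}\{\chi_1,\dots,\chi_n\}\oplus\{0\}$ has dimension $n$.
\end{itemize}
\end{example}

\subsection{The Krylov intersection criterion}~

The following statement contains \cite[Prop.~3.4]{CMN}, which corresponds to $B=A^{-1}$ in part (ii).

\begin{proposition}\label{prop:main}
 Let $A\in\mathcal{B}(\cH)$ be injective and let $f,g\in\cH$ satisfy $Af=g$.
 \begin{itemize}
  \item[(i)] If $\cI=\{0\}$, then $f\in K$.
  \item[(ii)] If $BA=\mathbbm{1}$ for some $B\in\mathcal{B}(\cH)$, then
  \begin{equation}\label{eq:formula}
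   \cI\;=\;\mathbb{C}\,(g-APf)\,,
  \end{equation}
  and $f\in K$ if and only if $\cI=\{0\}$.
 \end{itemize}
\end{proposition}

\begin{proof}
 The vector $r:=g-APf=AQf$ lies in $K$ by the first expression and in $AK^\perp$ by the second, so $r\in\cI$. By injectivity, $r=0$ if and only if $f\in K$. This proves (i) and reduces (ii) to the inclusion $\cI\subset\mathbb{C}r$.

 Since $BA=\mathbbm{1}$, the operator $T:=AQB$ fixes $AK^\perp$ pointwise and sends $g,Ag,A^2g,\dots$ to $r,0,0,\dots$. Hence, by \eqref{eq:generators}, $\cI=T\cI\subset TK\subset\mathbb{C}r$.
\end{proof}

\begin{remark}
 The converse implication uses no topology beyond \eqref{eq:generators}, which is needed in any case for the invariance $AK\subset K$. The density proposition and the limiting argument of the earlier proofs are thus both removed.
\end{remark}

\begin{remark}
 A left inverse $B\in\mathcal{B}(\cH)$ exists precisely when $A$ has a bounded inverse on its range: extend that inverse by continuity, and by zero on $(\ran A)^\perp$. So part (ii) covers every problem that is well-posed in the terminology of \cite{CMN}, whether or not $A$ is surjective. For such problems $\dim\cI$ is $0$ if $f\in K$ and $1$ otherwise. By Example \ref{ex:two}(ii), the assumption cannot simply be dropped.
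\end{remark}

\subsection{Density and reducibility}~

The density criterion \cite[Prop.~3.2]{CMN} played no role above. For completeness we prove it too, again with a left inverse in place of $A^{-1}$. Part (i) is argued as in \cite{CMN}.

\begin{proposition}\label{prop:density}
 Let $A\in\mathcal{B}(\cH)$ and let $f,g\in\cH$ satisfy $Af=g$.
 \begin{itemize}
  \item[(i)] If $f\in K$, then $AK$ is dense in $K$.
  \item[(ii)] If $BA=\mathbbm{1}$ for some $B\in\mathcal{B}(\cH)$, the converse holds as well.
 \end{itemize}
\end{proposition}

\begin{proof}
 If $f\in K$, the subspace $AK\subset K$ contains $g=Af$ as well as $Ag,A^2g,\dots$, which gives (i). For (ii), $QB$ vanishes on $AK$, hence on its closure. If that closure is $K$, then $Qf=QBg=0$.
\end{proof}

\begin{remark}
 The relation $g-APf\in\cI$ does not require injectivity. Thus, for any $A\in\mathcal{B}(\cH)$ with $\cI=\{0\}$ and any solution $f$, the vector $Pf$ is a Krylov solution. This applies when $AK^\perp\subset K^\perp$, in particular when $A$ is self-adjoint. In the self-adjoint case $K\subset\overline{\ran A}=(\ker A)^\perp$, so the Krylov solution is also unique. These are the statements and the arguments of \cite[Props.~3.3 and 3.9, Cor.~3.11]{CMN}.
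\end{remark}

\section{Closed operators on Banach space}\label{sec:closed}

Let now $A$ be a closed operator on a Banach space $X$. We equip its domain $\mathcal{D}$ with the graph norm $\|u\|_X+\|Au\|_X$, so that $A:\mathcal{D}\to X$ is bounded. Let $g$ belong to the domain of every power of $A$, and denote by $K$ and $K_{\mathcal{D}}$ the closures of $\mathrm{span}\{A^kg\,|\,k\geqslant 0\}$ in $X$ and in $\mathcal{D}$, respectively. The principle \eqref{eq:generators} holds, with the same proof, for bounded operators between these spaces. In particular, $AK_{\mathcal{D}}\subset K$.

Choose any algebraic complement $G$ of $K_{\mathcal{D}}$ in $\mathcal{D}$. Let $P$ and $Q$ be the corresponding linear projections of $\mathcal{D}$ onto $K_{\mathcal{D}}$ and $G$, which need not be continuous, and set
\begin{equation}
 \cI_G\;:=\;K\cap AG\,.
\end{equation}

\begin{proposition}\label{prop:closed}
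 In the above setting, let $f\in\mathcal{D}$ satisfy $Af=g$.
 \begin{itemize}
  \item[(i)] If $\cI_G=\{0\}$, then $Pf\in K_{\mathcal{D}}$ is a solution to \eqref{eq:problem}.
  \item[(ii)] If $A$ has a bounded inverse defined on all of $X$, then $\cI_G=\mathbb{C}\,(g-APf)$, and $f\in K_{\mathcal{D}}$ if and only if $\cI_G=\{0\}$.
 \end{itemize}
\end{proposition}

\begin{proof}
 As before, $r:=g-APf=AQf\in\cI_G$, which gives (i). In case (ii), $A^{-1}$ is bounded from $X$ to $\mathcal{D}$ and sends $g,Ag,A^2g,\dots$ to $f,g,Ag,\dots$. These vectors lie in $K_{\mathcal{D}}+\mathbb{C}f$, which is closed in $\mathcal{D}$ as the sum of a closed and a finite-dimensional subspace. Hence $A^{-1}K\subset K_{\mathcal{D}}+\mathbb{C}f$ by \eqref{eq:generators}. The map $T:=AQA^{-1}$ fixes $AG$ pointwise, so $\cI_G=T\cI_G\subset TK\subset\mathbb{C}r$. Finally, $r=0$ if and only if $f\in K_{\mathcal{D}}$, by injectivity.
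\end{proof}

\begin{remark}
 When $X$ is a Hilbert space and $G$ is the orthogonal complement of $K_{\mathcal{D}}$ for the graph scalar product, Proposition \ref{prop:closed} gives \cite[Theorem 2.6]{C24}. When $G$ is closed in $\mathcal{D}$, it gives \cite[Theorem 2.6]{C26}. A closed complement need not exist \cite[Sect.~2.1]{C26}, whereas an algebraic one always does, although in general it is not explicit.
\end{remark}

\begin{thebibliography}{9}

\bibitem{C24}
N.~A.~Caruso, \emph{Structural properties of Krylov subspaces, Krylov solvability, and applications to unbounded self-adjoint operators}, arXiv:2404.19698 (2024).

\bibitem{C26}
N.~A.~Caruso, \emph{Some results on Krylov solvability in Banach space and connections to spectral theory}, arXiv:2604.25686 (2026).

\bibitem{CM-unbdd}
N.~A.~Caruso and A.~Michelangeli, \emph{Krylov solvability of unbounded inverse linear problems}, Integral Equations Operator Theory \textbf{93} (2021); arXiv:2001.08127.

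\bibitem{CM-book}
N.~A.~Caruso and A.~Michelangeli, \emph{Inverse Linear Problems on Hilbert Space and their Krylov Solvability}, Springer, 2021; arXiv:2104.08133.

\bibitem{CMN}
N.~Caruso, A.~Michelangeli, and P.~Novati, \emph{On Krylov solutions to infinite-dimensional inverse linear problems}, Calcolo \textbf{56} (2019); arXiv:1811.08202.

\bibitem{Harte}
R.~Harte, \emph{Invariant subspaces and other animals}, RIMS K\^oky\^uroku \textbf{1737}.

\bibitem{Richter}
S.~Richter, \emph{Invariant subspaces in Banach spaces of analytic functions}, Trans. Amer. Math. Soc. \textbf{304} (1987), 585--616.

\bibitem{Saad}
Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, Philadelphia, 2003.

\end{thebibliography}

\end{document}
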